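# A Necessary and Sufficient Regularity Condition for Solving Abstract Convex Programs from Inexact Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an arbitrary family of cone-convex constraints on a reflexive Banach space, we ask whether one method, supplied with increasingly accurate data, converges to a solution of every solvable program over the family. The objective may be any continuous convex function and may involve additional free variables. We prove that such a method exists if and only if sequential Lagrange multipliers with error $O(1/n)$ can be chosen with each term bounded locally uniformly in the data. A regularized penalty method then always succeeds. For $\sigma$-compact families in finite dimensions, the condition is a closed cone condition with a common rate. As applications, we characterize the finite-dimensional cones over which programs with affine constraints can be solved in this sense, and show that convex inequalities from a Denjoy–Carleman class admit such a method exactly when the class is quasianalytic.

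## 1 Introduction and Preliminaries

Let $X$ be a reflexive Banach space and let $S$ be a closed convex cone in a Banach space $Z$. We study the program

$$(P)\qquad \text{Minimize } f(x,y)\quad\text{subject to } g(x)\in -S,$$

where $g:X\to Z$ is continuous and $S$-convex, and $f:X\times\mathbb R^m\to\mathbb R$ is continuous and convex. The vector $y$ collects variables that do not occur in the constraint, and $m=0$ is allowed. Write $w=(x,y)$ and $L(w,\lambda)=f(w)+\lambda g(x)$, where $\lambda$ lies in the dual cone $S^+\subset Z'$.

Building on the sequential optimality conditions of [10, 17], Dinh, Jeyakumar and Lee [4] proved that every consistent program has a sequence $(\lambda_n)\subset S^+$ with

$$\inf_w\ \liminf_{n\to\infty}L(w,\lambda_n)=\inf(P).\tag{1}$$

A constant sequence suffices when the cone $\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda g)^*$ is weak\* closed. This closed cone condition is the weakest one that gives an ordinary multiplier for every objective [9]. The amount of regularity needed for duality is therefore known.

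Regularity conditions are also imposed to make algorithms converge, and here the known conditions are sufficient ones. The penalty method with Tikhonov regularization converges from inexact data under a Hölder-type condition [19]. Sumin [16] obtained sequential Lagrange principles in Hilbert space that are stable under errors in the data. Error bounds have been derived for semidefinite, exponential cone and convex polynomial systems [12, 15, 21]. The cone-continuity property [1] is a weakest condition for a different purpose, namely that limits of approximate KKT points be KKT points.

Less is known about necessity. Zhang, Chen, Xu and Zhang [22] showed that zero-respecting first-order methods cannot guarantee an accurate optimal value for simple bilevel problems in a prescribed number of steps. This does not exclude convergence. Vinokurov [20] identified the single-valued maps recoverable from inexact data with those of the first Baire class. His criterion does not involve multipliers, and an optimization method is free to converge to any solution.

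The aim of this paper is to determine exactly how much regularity is needed for a convergent method to exist. The answer is given by the multipliers in (1). Every solvable program has such multipliers with error $O(1/n)$. Theorem 3.1 shows that a family of constraints admits a convergent method for all objectives, with free variables allowed, if and only if the $n$th multiplier can be bounded locally uniformly in the data. Nothing is assumed about the family or the form of the method. For $\sigma$-compact families in finite dimensions, Theorem 3.2 turns this into a closed cone condition with a rate.

We then apply the criterion in two settings. For affine constraints over a finite-dimensional cone, it reduces to a topological property of the faces (Theorem 4.1). For convex inequalities in a Denjoy–Carleman class, it reduces to quasianalyticity (Theorem 5.1). All results concern data known to arbitrary finite accuracy. They make no claim about running time or about algorithms that use exact data.

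We give $X$ an equivalent locally uniformly convex norm [18], and put $\|w\|^2=\|x\|^2+|y|^2$. A nonempty closed convex set then has a unique point of least norm, and weak convergence together with convergence of norms implies norm convergence. We identify a program with the pair $P=(f,g)$ and call it **solvable** if it has a solution. Put

$$A(g)=g^{-1}(-S),\qquad r_g(x)=d(g(x),-S),\qquad \Lambda_\rho=\{\lambda\in S^+:\|\lambda\|\le\rho\}.$$

The set $\Lambda_\rho$ is weak\* compact and $\rho r_g(x)=\max_{\lambda\in\Lambda_\rho}\lambda g(x)$. In particular, $r_g$ is convex. Programs carry the metrizable topology of uniform convergence on bounded sets, defined by

$$\Delta_k(P,P')=\sup_{\|w\|\le k}\big(|f(w)-f'(w)|+\|g(x)-g'(x)\|\big).$$

Constraint maps carry the corresponding topology.

An **approximating sequence** for $P$ is any sequence of programs $P_k=(f_k,g_k)$, consistent or not, with $\Delta_k(P_k,P)<1/k$. A **method** is a sequence of arbitrary maps $T_k$, and its $k$th output is $T_k(P_1,\dots,P_k)$. An assertion about the outputs of a method on $P$ must hold for every approximating sequence. The tolerances $1/k$ are no restriction, since a method can wait for any accuracy it needs.

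Let $\mathcal G$ be any family of continuous $S$-convex maps $g$ with $A(g)\ne\emptyset$. Let $\mathcal P_m(\mathcal G)$ be the set of all programs with $g\in\mathcal G$ and $m$ free variables. We call $\mathcal G$ **regularizable** if, for each $m$, some method has outputs converging to a solution on every solvable $P\in\mathcal P_m(\mathcal G)$. The method may be designed with full knowledge of $\mathcal G$.

We use the following minimax theorem.

**Lemma 1.1** [6] *Let $W$ be a nonempty convex set and $\Lambda$ a nonempty compact convex subset of a Hausdorff topological vector space. If $\Phi:W\times\Lambda\to\mathbb R$ is convex in $w$, and concave and upper semicontinuous in $\lambda$, then $\inf_w\max_\lambda\Phi=\max_\lambda\inf_w\Phi$.*

## 2 Multiplier Bounds and a Convergent Method

We first attach a rate to (1). A sequence of numbers $\rho_n\ge1$ is a **multiplier bound** for a solvable program $P$ if there are $\lambda_n\in\Lambda_{\rho_n}$ and a constant $C$ such that

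$$L(w,\lambda_n)\ge\inf(P)-\frac Cn(1+\|w\|)\qquad\text{for all }w\text{ and }n.\tag{2}$$

The constant $C$ may depend on $P$ in any way.

**Lemma 2.1** *Let $a$ solve $P$ and let $\rho_n\ge 1$. The following statements are equivalent:*

(i) *$(\rho_n)$ is a multiplier bound for $P$.*

(ii) $\displaystyle\delta_n:=\inf(P)-\min_{\|w-a\|\le1}\,[f(w)+\rho_nr_g(x)]=O(1/n)$.

**Proof.** [(i) ⇒ (ii)] Use $\lambda_ng\le\rho_nr_g$.

[(ii) ⇒ (i)] The convex function $f+\rho_nr_g-\inf(P)$ vanishes at $a$ and is at least $-\delta_n$ on the unit ball about $a$. It is therefore at least $-\delta_n(1+\|w-a\|)$ everywhere. Lemma 1.1, applied to $L(w,\lambda)+\delta_n\|w-a\|$, gives $\lambda_n\in\Lambda_{\rho_n}$ with

$$L(w,\lambda_n)\ge\inf(P)-\delta_n(1+\|w-a\|)\quad\text{for all }w.\qquad\square$$

By weak compactness, the minimum in (ii) tends to $\inf(P)$ as the penalty parameter tends to infinity. Thus every solvable program has a multiplier bound. Also, a sequence that eventually dominates a multiplier bound is again one. If $P$ has an ordinary multiplier, then $\rho_n=n$ is a multiplier bound.

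The next theorem uses the classical regularized penalty method [19], with parameters chosen from the multiplier bounds.

**Theorem 2.1** *Let $\mathcal C$ be a set of solvable programs on $X\times\mathbb R^m$. Suppose that there are locally bounded functions $\rho_n:\mathcal C\to[1,\infty)$ such that $(\rho_n(P))$ is a multiplier bound for each $P\in\mathcal C$. Then some method has outputs $(w_k,\lambda_k)$ such that, on every $P\in\mathcal C$, the points $w_k$ converge in norm to the least-norm solution and $(\lambda_k)$ satisfies (1).*

**Proof.** Given $P_k$, let $n_k$ be the largest $n\le k$ such that

$$\rho_n(P')\le k/n\quad\text{for all }P'\in\mathcal C\text{ with }\Delta_k(P',P_k)<1/k.\tag{3}$$

Put $n_k=1$ if there is no such $n$. Each $P'$ in (3) satisfies $\Delta_k(P',P)<2/k$. By local boundedness, each fixed $n$ satisfies (3) for all large $k$. Hence $n_k\to\infty$, and eventually $\sigma_k:=k/n_k\ge\rho_{n_k}(P)$.

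Put $\varepsilon_k=n_k^{-1/2}$. Output a saddle point $(w_k,\lambda_k)$ of

$$f_k(w)+\lambda g_k(x)+\varepsilon_k\|w\|^2\qquad\text{on }\{\|w\|\le k\}\times\Lambda_{2\sigma_k}.$$

One exists by Lemma 1.1 and weak compactness. Replacing $P_k$ by $P$ changes this function by at most $2/n_k$.

Let $a$ be the least-norm solution and $p=\inf(P)$. Comparing $w_k=(x_k,y_k)$ with $a$ gives, for large $k$,

$$f(w_k)+2\sigma_kr_g(x_k)+\varepsilon_k\|w_k\|^2\le p+\varepsilon_k\|a\|^2+4/n_k.\tag{4}$$

By (2), $f(w_k)+\sigma_kr_g(x_k)\ge p-C(1+\|w_k\|)/n_k$. Subtracting yields

$$\sigma_kr_g(x_k)+\varepsilon_k(\|w_k\|^2-\|a\|^2)\le\varepsilon_k^2(4+C+C\|w_k\|).$$

It follows that $\limsup\|w_k\|\le\|a\|$ and $r_g(x_k)\to0$. Moreover, $\limsup f(w_k)\le p$ by (4). Every weak cluster point of $(w_k)$ is thus a solution of norm at most $\|a\|$, and so equals $a$. Consequently $w_k\to a$ in norm.

The saddle value is at least $f_k(w_k)$. For fixed $w$ and large $k$, we therefore have

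$$L(w,\lambda_k)+\varepsilon_k\|w\|^2+2/n_k\ge f_k(w_k)\longrightarrow p.$$

Together with $L(a,\lambda_k)\le p$, this proves (1). $\square$

## 3 Characterizations of Regularizable Families

In this section we prove that locally bounded multiplier bounds are also necessary. We begin by replacing an arbitrary method with continuous functions. The lemma is an interval-valued form of Vinokurov's principle [20].

**Lemma 3.1** *Let $\mathcal C$ be a set of programs. Suppose that a method has outputs in $[-1,1]$ which converge, on each $P\in\mathcal C$, to a point of a closed interval $I(P)$. Then there are continuous functions $Y_k:\mathcal C\to[-1,1]$ such that $Y_k(P)$ converges to a point of $I(P)$ for each $P\in\mathcal C$.*

**Proof.** The sets $\{P\in\mathcal C:\Delta_k(P,Q)<1/k\}$, for $Q\in\mathcal C$, form an open cover of the metrizable space $\mathcal C$. Take a locally finite partition of unity $(\alpha_{k,Q})_Q$ subordinate to this cover, and put

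$$Y_k(P)=\sum_{Q_1,\dots,Q_k}\alpha_{1,Q_1}(P)\cdots\alpha_{k,Q_k}(P)\,T_k(Q_1,\dots,Q_k).$$

The sum is locally finite, so $Y_k$ is continuous.

Fix $P$ and choose $Q_1,Q_2,\dots$ independently, with probabilities $\alpha_{k,Q}(P)$. The result is an approximating sequence for $P$, and $Y_k(P)$ is the expected $k$th output. By bounded convergence, $Y_k(P)$ tends to the expectation of a random variable with values in $I(P)$. $\square$

### Convergence to Solutions

Let $\mathcal T$ be the set of programs $(f,g)\in\mathcal P_0(\mathcal G)$ such that $f(x)\ge\|x\|$ for all $x$. For $P\in\mathcal T$, put

$$v(P)=\inf(P),\qquad \pi_j(P)=\min_{x\in X}\,[f(x)+jr_g(x)].$$

The function $\pi_j$ is locally bounded above. Locally in $P$, its minimum can therefore be taken over a fixed ball, so $\pi_j$ is continuous.

The sets $\{x:f(x)+jr_g(x)\le\sup_i\pi_i(P)\}$ are nonempty, weakly compact and decreasing in $j$. A common point is feasible and has objective value at most $\sup_i\pi_i(P)\le v(P)$. Hence $P$ is solvable and $\pi_j\uparrow v$. In particular, $v$ is lower semicontinuous on $\mathcal T$.

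We can now state the main result.

**Theorem 3.1** *For any family $\mathcal G$ of consistent continuous $S$-convex maps on $X$, the following statements are equivalent:*

(i) *Some method has outputs converging weakly to a solution on every solvable $P\in\mathcal P_1(\mathcal G)$.*

(ii) *$\mathcal T$ is a countable union of closed sets, on each of which the restriction of $v$ is continuous.*

(iii) *There are locally bounded functions $\rho_n:\mathcal P_0(\mathcal G)\to[1,\infty)$ such that $(\rho_n(P))$ is a multiplier bound for every solvable $P\in\mathcal P_0(\mathcal G)$.*

(iv) *For each $m$, some method produces, on every solvable $P\in\mathcal P_m(\mathcal G)$, points converging in norm to the least-norm solution and multipliers satisfying (1).*

*In particular, each statement is equivalent to regularizability of $\mathcal G$.*

**Proof.** [(i) ⇒ (ii)] We use the free variable to test whether a number $c$ equals $v(P)$.

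*Step 1: test programs.* Let $\mathcal E$ be the set of convex functions $E:\mathbb R^2\to[0,\infty)$ that are $\frac12$-Lipschitz in each variable and satisfy

$$E(s,y)=0\quad\text{whenever }s\ge(|y|-1)_+.$$

By the Arzelà–Ascoli theorem, $\mathcal E$ is a compact metrizable space under locally uniform convergence. For $P=(f,g)\in\mathcal T$, $c\in\mathbb R$ and $E\in\mathcal E$, consider

$$Q(P,c,E)\qquad\text{Minimize } f(x)+(|y|-1)_++E(f(x)-c,y)\quad\text{subject to }g(x)\in-S.$$

The function $s+(|y|-1)_++E(s-c,y)$ is convex and strictly increasing in $s$. It also increases strictly as $y$ moves away from $[-1,1]$. Thus $Q(P,c,E)\in\mathcal P_1(\mathcal G)$. Its solutions are the pairs $(x,y)$ such that $x$ solves $P$ and $y$ minimizes $E(v(P)-c,\cdot)$ on $[-1,1]$.

The map $Q$ is continuous. Indeed, $f\ge0$, and every $E\in\mathcal E$ vanishes when $|y|\le k\le s$. So on a bounded set of points $(x,y)$, only a compact set of arguments of $E$ matters.

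Project the $y$-output of the method in (i) onto $[-1,1]$ and apply Lemma 3.1 to the test programs. We obtain continuous functions $Y_k$ on $\mathcal T\times\mathbb R\times\mathcal E$ such that

$$Y_k(P,c,E)\ \text{converges to a minimizer of }E(v(P)-c,\cdot)\text{ on }[-1,1].\tag{5}$$

*Step 2: a countable closed cover of the graph of $v$.* Let $U$ range over a countable base of nonempty open subsets of $\mathcal E$. For $N\in\mathbb N$ and $\epsilon\in\{-1,1\}$, put

$$D(U,N,\epsilon)=\{(P,c):c\ge v(P),\ \ \epsilon Y_k(P,c,E)\le\tfrac12\text{ for all }k\ge N,\ E\in U\}.$$

These sets are closed, because $v$ is lower semicontinuous. For fixed $P$, (5) shows that the countably many closed sets

$$\{E\in\mathcal E:\epsilon Y_k(P,v(P),E)\le\tfrac12\text{ for all }k\ge N\}$$

cover $\mathcal E$. By Baire's theorem, one of them has nonempty interior. Hence $(P,v(P))$ belongs to some $D(U,N,\epsilon)$.

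*Step 3: a gap above the graph.* Fix $D=D(U,N,\epsilon)$ and $E\in U$. For $0<t\le1$, define

$$E_t(s,y)=\max\Big\{E(s+t,y),\ -\frac t2\Big(s+\frac t2(1+\epsilon y)\Big)\Big\}.$$

When $s\ge(|y|-1)_+$, the first entry is zero and the second is nonpositive. Both entries are convex and $\frac12$-Lipschitz in each variable, so $E_t\in\mathcal E$. Since $E_t\to E$ as $t\downarrow0$, there is $\tau_D\in(0,1]$ such that $E_t\in U$ for $0<t<\tau_D$.

For $|y|\le1$, we have

$$E_t(-t,y)=\frac{t^2}{4}(1-\epsilon y),$$

whose only minimizer is $y=\epsilon$. Suppose that $(P,c)\in D$ and $t=c-v(P)\in(0,\tau_D)$. Then (5) gives $\epsilon Y_k(P,c,E_t)\to1$, contrary to the definition of $D$. Therefore

$$(P,c)\in D\ \text{ and }\ c<v(P)+\tau_D\quad\Longrightarrow\quad c=v(P).\tag{6}$$

*Step 4: the closed pieces.* For each $D$ and $j\in\mathbb N$, put

$$\mathcal T(D,j)=\{P:(P,v(P))\in D,\ \ v(P)\le\pi_j(P)+\tau_D/2\}.$$

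These countably many sets cover $\mathcal T$, by Step 2 and because $\pi_j\uparrow v$.

Let $P^{(i)}\in\mathcal T(D,j)$ converge to $P\in\mathcal T$. The numbers $v(P^{(i)})$ are bounded, since $\pi_j$ is continuous. Each of their cluster points $c$ satisfies $(P,c)\in D$ and

$$c\le\pi_j(P)+\tau_D/2<v(P)+\tau_D.$$

By (6), $c=v(P)$. Thus $P\in\mathcal T(D,j)$ and $v(P^{(i)})\to v(P)$, which proves (ii).

[(ii) ⇒ (iii)] Let $\mathcal T_1,\mathcal T_2,\dots$ be the closed pieces. For $P\in\mathcal T_i$, let $\rho_{i,n}(P)$ be the least positive integer $j$ with $\pi_j(P)>v(P)-1/n$. Put $\rho_{i,n}=1$ elsewhere on $\mathcal T$. This function is locally bounded, because $\mathcal T_i$ is closed and $\pi_j-v$ is continuous on it.

For $c\in\mathbb N$, the map

$$P=(f,g)\longmapsto P^c=(\max\{f+c,\|\cdot\|\},g)$$

is continuous from $\mathcal P_0(\mathcal G)$ to $\mathcal T$. Hence $\rho_n(P)=\max_{i,c\le n}\rho_{i,n}(P^c)$ is locally bounded.

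Let $a$ solve $P$. Since $f$ is bounded below on bounded sets, we can choose $c$ such that $f+c\ge\|\cdot\|$ on the unit ball about $a$. Then $v(P^c)=\inf(P)+c$. Choose $i$ with $P^c\in\mathcal T_i$. For $n\ge\max\{i,c\}$, we get

$$f(x)+\rho_n(P)r_g(x)\ge\inf(P)-1/n\qquad(\|x-a\|\le1).$$

Lemma 2.1 now gives (iii).

[(iii) ⇒ (iv)] For $P=(f,g)\in\mathcal P_m(\mathcal G)$ and $c\in\mathbb N$, put $\phi_c(x)=\min_{|y|\le c}f(x,y)$. This is a continuous convex function that depends continuously on $f$. So $\tilde\rho_n(P)=\max_{c\le n}\rho_n(\phi_c,g)$ is locally bounded.

Suppose that $a=(\bar x,\bar y)$ solves $P$, and take $c\ge|\bar y|+1$. Then $\bar x$ solves $(\phi_c,g)$ with the same optimal value, and $f(x,y)\ge\phi_c(x)$ on the unit ball about $a$. By Lemma 2.1, $(\tilde\rho_n(P))$ is a multiplier bound for $P$. Apply Theorem 2.1.

[(iv) ⇒ (i)] Statement (iv) implies regularizability, which implies (i). $\square$

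Thus, whenever any method works for a family, the method of Theorem 2.1 works too. This is so even if the original method uses no multipliers and its limit depends on the errors in the data.

### A Closed Cone Condition with a Rate

Let $X=\mathbb R^d$, and write $N_{A(g)}(a)$ for the normal cone to $A(g)$ at $a$. Put

$$K_\rho(g)=\bigcup_{\lambda\in\Lambda_\rho}\operatorname{epi}(\lambda g)^*,\qquad
\mathcal N(\mathcal G)=\{(g,a,u):g\in\mathcal G,\ a\in A(g),\ u\in N_{A(g)}(a)\}.$$

For $(g,a,u)\in\mathcal N(\mathcal G)$, the point $(u,\langle u,a\rangle)$ always lies in the closure of $\bigcup_\rho K_\rho(g)$; see [4, Lemma 1.1]. The closed cone condition places it in some $K_\rho(g)$. Regularizability requires only that it be approached at a common rate.

**Theorem 3.2** *Let $X=\mathbb R^d$ and let $\mathcal G$ be $\sigma$-compact. The following statements are equivalent:*

(i) *$\mathcal G$ is regularizable.*

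(ii) *There are numbers $\rho_n\ge1$ such that, for each $(g,a,u)\in\mathcal N(\mathcal G)$,*
$$d\big((u,\langle u,a\rangle),K_{\rho_n}(g)\big)=O(1/n).$$

(iii) *$\mathcal N(\mathcal G)$ is $\sigma$-compact.*

(iv) *A single sequence of numbers is a multiplier bound for every solvable $P\in\mathcal P_0(\mathcal G)$.*

**Proof.** [(i) ⇒ (ii)] Write $\mathcal G$ as an increasing union of nonempty compact sets $\mathcal G_n$. Let $\rho_n$ be the supremum of the $n$th function in Theorem 3.1(iii) over the programs $(-\langle u,\cdot\rangle,g)$ with $\|u\|\le n$ and $g\in\mathcal G_n$. It is finite by compactness.

If $(g,a,u)\in\mathcal N(\mathcal G)$, then $a$ solves $(-\langle u,\cdot\rangle,g)$. For large $n$, there is therefore $\lambda_n\in\Lambda_{\rho_n}$ with

$$\lambda_ng(x)-\langle u,x\rangle+\frac Cn\|x\|\ge-\langle u,a\rangle-\frac Cn\quad\text{for all }x.$$

By Lemma 1.1, the term $(C/n)\|x\|$ can be replaced by $\langle e_n,x\rangle$ for some $e_n$ with $\|e_n\|\le C/n$. Hence $(u-e_n,\langle u,a\rangle+C/n)\in K_{\rho_n}(g)$.

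[(ii) ⇒ (iii)] For $C\in\mathbb N$, consider the triples $(g,a,u)\in\mathcal G\times X\times X'$ satisfying $r_g(a)=0$ and

$$\langle u,x-a\rangle\le\rho_nr_g(x)+\frac Cn(1+\|x\|)\quad\text{for all }x\text{ and }n.$$

They form a closed set contained in $\mathcal N(\mathcal G)$. By (ii), these sets cover $\mathcal N(\mathcal G)$. The ambient space is $\sigma$-compact, so (iii) follows.

[(iii) ⇒ (iv)] Write $\mathcal N(\mathcal G)$ as an increasing union of compact sets $\mathcal N_n$. The continuous functions

$$(g,a,u)\longmapsto\max_{\|x-a\|\le1}\,[\langle u,x-a\rangle-\rho r_g(x)]$$

decrease to zero on $\mathcal N(\mathcal G)$ as $\rho\to\infty$. By Dini's theorem, some $\rho=\rho_n\ge1$ makes this maximum at most $1/n$ on $\mathcal N_n$.

If $a$ solves $(f,g)$, choose $u\in N_{A(g)}(a)$ with $-u\in\partial f(a)$. Then $f(x)\ge f(a)-\langle u,x-a\rangle$, and Lemma 2.1 shows that $(\rho_n)$ is a multiplier bound.

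[(iv) ⇒ (i)] Apply Theorem 3.1. $\square$

### Convergence of Optimal Values

For completeness, we also characterize when the optimal value alone can be found. Infinite values are allowed. Put $q_n(P,\lambda)=\min_{\|x\|\le n}L(x,\lambda)$.

**Theorem 3.3** *For any set $\mathcal C$ of programs on $X$, consistent or not, the following statements are equivalent:*

(i) *Some method has outputs converging to $\inf(P)$ on every $P\in\mathcal C$.*

(ii) *There are norm-continuous maps $\lambda_n:\mathcal C\to S^+$ such that $q_n(P,\lambda_n(P))\to\inf(P)$ for every $P\in\mathcal C$.*

**Proof.** [(i) ⇒ (ii)] Identify $[-\infty,\infty]$ with $[-1,1]$ by an increasing homeomorphism. Lemma 3.1 gives continuous extended-real functions $Y_k$ with $Y_k(P)\to\inf(P)$. The functions

$$h_n=\min\{n,\inf_{k\ge n}Y_k\}-1/n$$

are upper semicontinuous and have the same limit.

Lemma 1.1, with the weakly compact ball as the compact set, gives $\sup_{\lambda\in S^+}q_n(P,\lambda)\ge\inf(P)$. So the open sets $\{P:q_n(P,\lambda)>h_n(P)\}$, for $\lambda\in S^+$, cover $\mathcal C$. Since $q_n$ is concave in $\lambda$, a subordinate locally finite partition of unity gives a continuous map $\lambda_n$ with $q_n(P,\lambda_n(P))>h_n(P)$. On the other hand, $q_n(P,\lambda_n(P))\le f(x)$ whenever $x$ is feasible and $n\ge\|x\|$. This proves (ii).

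[(ii) ⇒ (i)] Define $n_k$ by (3), with $\rho_n=1+\|\lambda_n\|$, and output

$$\min_{\|x\|\le n_k}\,[f_k(x)+(k/n_k)r_{g_k}(x)].$$

This differs by at most $1/n_k$ from the same expression for $P$. The latter is eventually at least $q_{n_k}(P,\lambda_{n_k}(P))$. For each feasible $x$, it is also eventually at most $f(x)$. $\square$

## 4 Conic Programs

We now determine the cones over which affine constraints are regularizable. Let $S\subset Z=\mathbb R^q$. Denote by $\mathcal A(d,k)$ the family of all consistent affine maps $g=(g_1,\dots,g_k):\mathbb R^d\to Z^k$, with constraint cone $S^k$.

For a linear subspace $W\subset Z$, let $F(W)$ be the smallest face of $S$ containing $W\cap S$. This is the face found by facial reduction [3]. Put

$$\widehat W=\operatorname{span}F(W),\qquad \delta(W)=\dim\widehat W.$$

We identify $W$ with its orthogonal projection $\Pi_W$, so that the subspaces form a compact space.

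In Euclidean spaces, the $\sigma$-compact sets include all closed, open and semialgebraic sets. They are preserved by countable unions, finite intersections, finite products and projections. In particular, $\mathcal A(d,k)$ is $\sigma$-compact, being a projection of the closed set $\{(g,x):g(x)\in-S^k\}$.

**Theorem 4.1** *For a closed convex cone $S\subset\mathbb R^q$, the following statements are equivalent:*

(i) *$\mathcal A(d,k)$ is regularizable for all $d$ and $k$.*

(ii) *$\mathcal A(2q,2)$ is regularizable.*

(iii) *For each $j$, the set $\{W:\delta(W)=j\}$ is $\sigma$-compact.*

**Proof.** We have $F(W)=S\cap(W-S)$. Thus $z\in F(W)$ if and only if, for some $z'\in Z$,

$$z\in S,\qquad \Pi_Wz'-z\in S.\tag{7}$$

It follows that $\{(W,z):z\in F(W)\}$ is $\sigma$-compact. The inequality $\delta(W)\ge j$ says that $F(W)$ contains $j$ independent vectors. Hence $\{\delta\ge j\}$ is $\sigma$-compact for every cone $S$.

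[(i) ⇒ (ii)] This is immediate.

[(ii) ⇒ (iii)] System (7), in the unknown $(z,z')$, belongs to $\mathcal A(2q,2)$ and depends continuously on $W$. A vector $u$ is orthogonal to $F(W)$ if and only if both $(u,0)$ and $(-u,0)$ are normal to its feasible set at the origin. By Theorem 3.2, the set $\{(W,u):u\perp F(W)\}$ is therefore $\sigma$-compact.

The inequality $\delta(W)\le j$ says that there are $q-j$ orthonormal vectors $u$ of this kind. So $\{\delta\le j\}$ is $\sigma$-compact, and (iii) follows.

[(iii) ⇒ (i)] We have $V=\widehat W$ if and only if, for some $j$, we have $\delta(W)=j$ and $V$ is spanned by $j$ independent vectors of $F(W)$. Thus $W\mapsto\widehat W$ has a $\sigma$-compact graph. The spans of faces are exactly the subspaces with $V=\widehat V$, and the corresponding face is $S\cap V$.

Let $\mathcal R$ be the set of triples $(V,\nu,V')$ such that

$$V=\widehat V,\qquad \nu\ge0\text{ on }S\cap V,\qquad V'=\widehat{V\cap\nu^\perp}.$$

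If $\nu$ takes both signs on the face $S\cap V$, then $\nu^\perp$ meets its relative interior, and so $V'=V$. Given the first and third conditions, the second is therefore equivalent to the following alternative: either $\nu\perp V$, or else $V'\ne V$ and $\nu z>0$ for some $z\in S\cap V$. Hence $\mathcal R$ is $\sigma$-compact. For each triple in $\mathcal R$, we have $S\cap V'=S\cap V\cap\nu^\perp$.

Let $a\in A(g)$. We claim that $u\in N_{A(g)}(a)$ if and only if, for some $\ell\ge1$, there are triples

$$(V_i^{t-1},\nu_i^t,V_i^t)\in\mathcal R\qquad(1\le i\le k,\ 1\le t\le\ell),$$

with $V_i^0=\operatorname{span}S$, such that for all $x$,

$$\sum_i\nu_i^tg_i(x)=0\quad(t<\ell),\qquad \sum_i\nu_i^\ell g_i(x)=\langle u,x-a\rangle.\tag{8}$$

Suppose first that (8) holds and $x\in A(g)$. Induction gives $-g_i(x)\in S\cap V_i^t$ for $t<\ell$, since nonpositive numbers with sum zero must all vanish. The last identity then gives $\langle u,x-a\rangle\le0$.

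Conversely, let $u\in N_{A(g)}(a)$. We carry out facial reduction, starting from $G=S^k$. Suppose that $G$ is a product of faces containing $-g(A(g))$, and that the affine set $-g(\mathbb R^d)$ misses $\operatorname{ri}G$. By [14, Theorem 11.2], some functional $\nu$ equals a constant $\beta$ on this affine set and exceeds $\beta$ on $\operatorname{ri}G$. Since $G$ is a cone containing $-g(a)$, we get $\nu\ge0$ on $G$ and $\beta=0$. This gives an identity of the first kind in (8). Replace $G$ by $G\cap\nu^\perp$, which is a product of faces of smaller dimension and still contains $-g(A(g))$.

After finitely many steps, $-g(\mathbb R^d)$ meets $\operatorname{ri}G$. Since $A(g)=\{x:-g(x)\in G\}$, the chain rule [14, Theorem 23.9] gives a functional $\nu\ge0$ on $G$ with $\nu g(x)=\langle u,x-a\rangle$. This proves the claim.

The claim expresses $\mathcal N(\mathcal A(d,k))$ as a countable union of projections of $\sigma$-compact sets. Theorem 3.2 gives (i). $\square$

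Call $S$ **regularizable** when these statements hold. Verifying them requires no error bound. Recall that a set is **scattered** if each of its nonempty subsets has an isolated point.

**Corollary 4.1**

(i) *Every closed convex cone definable in an o-minimal expansion of the real field is regularizable.*

(ii) *Let $S\subset\mathbb R^3$ be a pointed closed convex cone with nonempty interior. Then $S$ is regularizable if and only if the set $\Gamma$ of inner unit normals to its two-dimensional faces is scattered.*

**Proof.** (i) The level sets of $\delta$ are definable. By cell decomposition [5], each is a finite union of sets homeomorphic to open cubes, and so is $\sigma$-compact.

(ii) The sets $\{\delta=0\}$ and $\{\delta=3\}$ are open. Since $\{\delta\ge2\}$ is $\sigma$-compact, so is $\{\delta=2\}$. The lines with $\delta=1$ form a compact set, because the extreme points of a compact convex set in the plane form a closed set.

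It remains to consider the planes with $\delta=1$. Let $\Sigma$ be the compact set of unit vectors in the boundary of $S^+$. The map $\nu\mapsto\nu^\perp$ identifies $\Sigma\setminus\Gamma$ homeomorphically with this set of planes. So $S$ is regularizable if and only if $\Gamma$ is a $G_\delta$ subset of $\Sigma$. The set $\Gamma$ is countable, since the relative interiors of the two-dimensional faces are disjoint open subsets of the boundary of $S$. A countable subset of a compact metric space is $G_\delta$ if and only if it is scattered [11]. $\square$

Part (i) covers the semidefinite, exponential and power cones. The next example shows that both cases in part (ii) occur among cones with infinitely many two-dimensional faces.

**Example 4.1** Let $(e_j)$ be dense in the unit circle, and put

$$C_1=\overline{\operatorname{conv}}\{(\cos(1/j),\sin(1/j)):j\ge1\},\qquad C_2=\sum_{j\ge1}2^{-j}[-e_j,e_j].$$

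The edge normals of $C_1$ are isolated, so the cone over $C_1$ is regularizable. The set $C_2$ has an edge parallel to every $e_j$. For the cone over $C_2$, the set $\Gamma$ is therefore dense in $\Sigma$, and this cone is not regularizable. The failure occurs although the cone is known exactly and the constraints are affine.

## 5 Smooth Constraints

Finally, we determine how much smoothness can replace a regularity condition. Let $M=(M_j)_{j\ge0}$ be a positive log-convex sequence with $M_0=1$. The **Denjoy–Carleman class** $C\{M\}$ consists of the smooth functions $h$ on $\mathbb R^d$ that satisfy, on each compact set and for some $C$,

$$|\partial^\alpha h|\le C^{|\alpha|+1}M_{|\alpha|}\quad\text{for all }\alpha.$$

We use the Denjoy–Carleman theorem [7, Section 1.3]. If $\sum M_{j-1}/M_j=\infty$, the class is **quasianalytic**: on any line, a member either vanishes identically or has only zeros of finite order. If the sum is finite, the class on $\mathbb R$ contains a nonzero nonnegative function of compact support.

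The proof of the next lemma follows the facial reduction pattern used for error bounds in [12, 15, 21].

**Lemma 5.1** *Let $S$ be a closed convex semialgebraic cone in a Euclidean space $Z$. Let $g:\mathbb R^d\to Z$ be $S$-convex, with components in a quasianalytic class $C\{M\}$, and let $a\in A(g)$. Then there are $C>0$ and $\gamma\in(0,1)$ such that*

$$d(x,A(g))\le Cr_g(x)^\gamma\qquad(\|x-a\|\le1).$$

**Proof.** Assume $a=0$ and use induction on $\dim Z$. The case $Z=\{0\}$ is trivial. Since $r_g$ is bounded on the unit ball, any positive exponent suffices.

Suppose first that $S$ contains the ball of radius $c>0$ about some point $-g(\hat x)$. With $t=r_g(x)/(r_g(x)+c)$, the point $(1-t)x+t\hat x$ is feasible. This gives Robinson's bound [13],

$$d(x,A(g))\le r_g(x)\|x-\hat x\|/c.$$

Otherwise, choose a unit vector $\lambda\in S^+$ as follows. If $S$ has empty interior, take $\lambda\perp S$, so that $h=\lambda g$ is linear. If $S$ has nonempty interior, separate $g(\mathbb R^d)+S$ from $-\operatorname{int}S$, so that $h=\lambda g$ is convex and nonnegative. In both cases $|h|\le r_g$, and $X_0=h^{-1}(0)$ contains $A(g)$. We claim that $X_0$ is a subspace and that, for some integer $\ell\ge1$,

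$$d(x,X_0)\le C|h(x)|^{1/\ell}\qquad(\|x\|\le1).\tag{9}$$

This is clear when $h$ is linear. In the other case, $X_0$ is convex and contains $0$. By quasianalyticity, it contains the line spanned by each of its nonzero points. So $X_0$ is a subspace, and the convex function $h$ is invariant under translation by $X_0$.

For each unit vector $e\perp X_0$, some Taylor coefficient of $t\mapsto h(te)$ at zero is nonzero. By compactness, there is $\ell$ such that the largest absolute value of a coefficient of order at most $\ell$ is bounded away from zero, uniformly in $e$. All norms on the polynomials of degree at most $\ell$ are equivalent. Taylor's formula therefore gives $c_1,c_2>0$, independent of $e$, such that

$$h(te)=\max_{0\le s\le1}|h(ste)|\ge c_1t^\ell-c_2t^{\ell+1}\qquad(0<t\le1).$$

The equality holds because $h$ is nonnegative and nondecreasing along rays. The estimate for small $t$, together with this monotonicity, proves (9).

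Let $x'$ be the projection of $x$ onto $X_0$. By (9) and the Lipschitz continuity of $g$ on the unit ball, both $\|x-x'\|$ and $r_g(x')$ are $O(r_g(x)^{1/\ell})$.

The restriction of $g$ to $X_0$ takes values in $Z_0=\lambda^\perp$. It is convex with respect to $S_0=S\cap Z_0$ and has feasible set $A(g)$. The semialgebraic Łojasiewicz inequality [2, Corollary 2.6.7] gives $\beta>0$ with

$$d(z,-S_0)\le C\,d(z,-S)^\beta$$

on a ball of $Z_0$ containing all the points $g(x')$. By induction, $d(x',A(g))$ is bounded by a constant times a positive power of $d(g(x'),-S_0)$. Combining these estimates completes the proof. $\square$

**Theorem 5.1** *For a positive log-convex sequence $M$ with $M_0=1$, the following statements are equivalent:*

(i) $\sum_jM_{j-1}/M_j=\infty$.

(ii) *For every $d$ and every closed convex semialgebraic cone $S$ in a Euclidean space, the family of consistent $S$-convex maps on $\mathbb R^d$ with components in $C\{M\}$ is regularizable.*

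(iii) *The family of consistent inequalities $g(x)\le0$, with $g:\mathbb R\to\mathbb R$ convex and in $C\{M\}$, is regularizable.*

*When these statements hold, $\rho_n=e^n$ is a multiplier bound for every solvable program over the families in* (ii).

**Proof.** [(i) ⇒ (ii)] Let $a$ solve $P$. The objective is Lipschitz on the unit ball about $a$. Projecting $x$ onto $A(g)$ and using Lemma 5.1 gives

$$f(w)\ge\inf(P)-Cr_g(x)^\gamma\qquad(\|w-a\|\le1).$$

Since $\sup_{r\ge0}(Cr^\gamma-e^nr)=O(e^{-n\gamma/(1-\gamma)})$, Lemma 2.1 shows that $(e^n)$ is a multiplier bound. Theorem 3.1 gives (ii).

[(ii) ⇒ (iii)] Take $d=1$ and $S=\mathbb R_+$.

[(iii) ⇒ (i)] Suppose that the sum is finite. Choose a nonzero nonnegative function in $C\{M\}$ whose support is compact and has minimum $0$. Integrating twice gives a convex function $\psi\in C\{M\}$ that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$.

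For a probability measure $\mu$ on $[0,1]$, put

$$g_\mu(x)=\int\psi(x-t)\,d\mu(t).$$

These functions are convex, belong to $C\{M\}$ and vanish at $0$. They have a common Lipschitz constant, so weak\* compactness of the measures makes them a compact family. This family is regularizable by (iii). Theorem 3.2 therefore gives one multiplier bound $(\rho_n)$ for all solvable programs on $\mathbb R$ over it.

Put $t_j=j^{-1/2}$. Choose positive weights $\mu_j$, with sum one, such that

$$\rho_n\psi(1)\sum_{j>n}\mu_j\le1/n\quad\text{for all }n\ge1.$$

Let $\mu$ give mass $\mu_j$ to $t_j$. Then $A(g_\mu)=(-\infty,0]$, so minimizing $-x$ subject to $g_\mu(x)\le0$ has solution $0$ and value $0$. However,

$$-t_n+\rho_ng_\mu(t_n)\le-n^{-1/2}+1/n,$$

which contradicts Lemma 2.1(ii). $\square$

**Example 5.1** For $M_j=j!$, the class consists of the real-analytic functions. In each dimension, one fixed penalty schedule therefore solves every solvable convex program with a given number of analytic convex inequalities and linear matrix inequalities of given sizes. This includes the semidefinite program in [4, Example 3.1], which has an infinite duality gap. For the Gevrey classes $M_j=(j!)^s$ with $s>1$, the sum in Theorem 5.1 converges. No method working from inexact data then converges on all solvable programs, even with one inequality in one variable and one further free variable.

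## References

[1] R. Andreani, J. M. Martínez, A. Ramos and P. J. S. Silva, "A cone-continuity constraint qualification and algorithmic consequences", *SIAM Journal on Optimization*, 26 (2016), 96–110.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] J. M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program", *Journal of Mathematical Analysis and Applications*, 83 (1981), 495–530.

[4] N. Dinh, V. Jeyakumar and G. M. Lee, "Sequential Lagrangian duality for abstract convex programs without regularity condition", Applied Mathematics Report AMR03/14, University of New South Wales, 2003.

[5] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[6] K. Fan, "Minimax theorems", *Proceedings of the National Academy of Sciences of the USA*, 39 (1953), 42–47.

[7] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, Berlin, 1983.

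[8] J. E. Jayne and C. A. Rogers, "First level Borel functions and isomorphisms", *Journal de Mathématiques Pures et Appliquées*, 61 (1982), 177–205. (The classical study of piecewise continuity, the property in Theorem 3.1(ii).)

[9] V. Jeyakumar, "Constraint qualifications characterizing Lagrangian duality in convex optimization", *Journal of Optimization Theory and Applications*, 136 (2008), 31–41.

[10] V. Jeyakumar, G. M. Lee and N. Dinh, "New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs", *SIAM Journal on Optimization*, 14 (2003), 534–547.

[11] K. Kuratowski, *Topology*, Volume I, Academic Press, New York, 1966.

[12] S. B. Lindstrom, B. F. Lourenço and T. K. Pong, "Error bounds, facial residual functions and applications to the exponential cone", *Mathematical Programming*, 200 (2023), 229–278.

[13] S. M. Robinson, "An application of error bounds for convex programming in a linear space", *SIAM Journal on Control*, 13 (1975), 271–273.

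[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[15] J. F. Sturm, "Error bounds for linear matrix inequalities", *SIAM Journal on Optimization*, 10 (2000), 1228–1248.

[16] M. I. Sumin, "Stable sequential convex programming in a Hilbert space and its application for solving unstable problems", *Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki*, 54 (2014), 25–49.

[17] L. Thibault, "Sequential convex subdifferential calculus and sequential Lagrange multipliers", *SIAM Journal on Control and Optimization*, 35 (1997), 1434–1444.

[18] S. L. Troyanski, "On locally uniformly convex and differentiable norms in certain non-separable Banach spaces", *Studia Mathematica*, 37 (1971), 173–180.

[19] F. P. Vasil'ev, *Methods for Solving Extremal Problems*, Nauka, Moscow, 1981 (in Russian).

[20] V. A. Vinokurov, "On the notion of regularizability of discontinuous mappings", *Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki*, 11 (1971), 1097–1112.

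[21] M. Yi, G. Li and T. K. Pong, "Error bound for convex inequality systems via error-bound residual functions", arXiv:2612.36997, 2026.

[22] H. Zhang, L. Chen, J. Xu and J. Zhang, "Functionally constrained algorithm solves convex simple bilevel problems", arXiv:2409.06530, 2024.
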